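# Learning from Multiple-Instance Examples Requires Learning with One-Sided Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai (1998) showed that any concept class learnable with one-sided random classification noise is learnable from multiple-instance examples. We prove a converse. For polynomial-time learners with advice, the two problems are equivalent for every class closed under direct sums, a condition that the usual classes satisfy. The equivalence uses no complexity assumption, and it persists when each example reveals exactly how many of its instances are positive. We also show that an efficient learner whose sample size grows as $r^{1-\beta}$, where $r$ is the number of instances per example, can be made to tolerate instance-dependent noise. It follows that linear subspaces are not learnable from multiple-instance examples unless noisy parity is easy, and that the exponent of $r$ in the Blum–Kalai bound for rectangles is optimal unless juntas are easy. Relative to an oracle, the converse fails if either the closure condition or the advice is dropped.

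**Keywords:** Multiple-instance examples, classification noise, label proportions, direct sums

## 1. Introduction and Definitions

An ordinary PAC learner is told the label of every point that it sees. A multiple-instance learner (Dietterich et al., 1997) receives points in groups of $r$, called *bags*, and is told only whether a bag contains a positive point. Such a label can be treated as a noisy label for each member of the bag. But it is also an exact constraint, since a positive bag is certain to contain a positive point, and exact constraints can be far more useful to an algorithm than noisy ones, as the parity problem suggests. The question of this paper is whether that certainty makes any more classes learnable.

Formally, let $C=\bigcup_n C_n$, where the concepts in $C_n$ are Boolean functions on $\{0,1\}^n$ with descriptions of length $\mathrm{poly}(n)$. We use the model of Long and Tan (1998).

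*Definition 1.* A *counted example* of $c$ under $D$ is a bag $(x_1,\dots,x_r)$ drawn from $D^r$, together with its count $\sum_i c(x_i)$. A *multiple-instance example* reveals only whether the count is nonzero. An algorithm *learns* $C$ from either kind of example if, for all $r$, $c\in C_n$ and $D$, it runs in time $\mathrm{poly}(n,r,1/\epsilon,1/\delta)$ and with probability $1-\delta$ outputs a circuit that predicts, with error at most $\epsilon$, whether a new bag has nonzero count.

Unless we say otherwise, learners in all models may use polynomially many bits of *advice*. Advice depends on the numerical parameters, never on the target or the distribution. In other words, learners are polynomial-size randomized circuits.

*Definition 2.* The *direct sum* of $c_1,\dots,c_B\in C_n$ is the concept $(j,x)\mapsto c_j(x)$. We call $j$ the *block* of the instance. The class of all direct sums is $C^\oplus$, and its learners may take time polynomial in $B$. We say that $C$ is *closed under direct sums* if there is a map $\phi$, computable in time $\mathrm{poly}(n,B)$, such that each direct sum equals $c\circ\phi$ for some $c\in C$.

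This is a mild condition. For monotone conjunctions, $\phi$ writes $x$ in the $j$th of $B$ groups of coordinates and ones elsewhere. For parities and linear subspaces it writes zeros elsewhere. For halfspaces it does the same and adds an indicator coordinate for each group. For axis-parallel rectangles it writes $(x,-x)$, so that only lower bounds are needed, and the largest possible value elsewhere. For decision trees and DNF formulas it writes $j$ in binary next to $x$, with padding.

Early work on this model gave algorithms for $d$-dimensional rectangles (Long and Tan, 1998; Auer et al., 1998). Blum and Kalai (1998) found a general sufficient condition, namely learnability with one-sided noise, and learned rectangles from $\tilde O(d^2r/\epsilon^2)$ examples. They noted that they knew of no PAC-learnable class violating their condition. Sabato and Tishby (2012) showed that passing to bags multiplies the VC-dimension by only $O(\log r)$, so any polynomial cost in $r$ must be computational. Counted examples have been studied as "label proportions" (Yu et al., 2014), and Doran and Ray (2016) give sample bounds for bags with dependent instances. We know of no earlier reduction from learning with noise to the model of Definition 1.

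In this paper we give such a reduction. We show in Section 2 that $C$ is learnable with one-sided noise *if and only if* $C^\oplus$ is learnable from multiple-instance examples. For classes closed under direct sums, the Blum–Kalai condition is therefore a characterization. In Section 3 we show that learning from $r^{1-\beta}$ examples forces a stronger kind of noise tolerance, and in Section 4 we apply this to rectangles. Section 5 shows that a relativizing proof needs both direct sums and advice.

## 2. A reduction from learning with noise

Under *1-sided noise*, the learner sees pairs $(x,y)$ with $x$ drawn from $D$. If $c(x)=1$ then $y=1$. If $c(x)=0$ then $y=1$ with an unknown probability $\eta\le1-\gamma$, and $y=0$ otherwise. The learner is given $\gamma$ and must approximate $c$ to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon,1/\delta,1/\gamma)$.

**THEOREM 1** *For every concept class $C$, the following are equivalent.*

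*(a) $C$ is learnable with 1-sided noise.*

*(b) $C^\oplus$ is learnable from multiple-instance examples.*

*(c) $C^\oplus$ is learnable from counted examples for $\epsilon=\delta=1/50$.*

**COROLLARY 1** *For a class closed under direct sums, learning with 1-sided noise, learning from multiple-instance examples, and learning from counted examples are equivalent.*

The work is in showing that (c) implies (a). The difficulty is that a noisy source never certifies a point as positive. If we assemble a bag from such points and call it positive, we may be wrong, and then the learner's guarantee no longer applies. If we include enough candidates to be safe, the bag has too many positives to resemble a real one.

We get around this by letting the target supply its own noise. If $C$ is hard to learn with noise, then the positives of one block should look like random additions to the count. A little of this apparent noise hides our mistakes in simulating another block, which then looks like noise too. We start from blocks whose positives are too rare to appear at all, and double the noise repeatedly until it accounts for the whole count.

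Fix an integer $N\ge n$ and let $\kappa=1/N$. A *task* consists of a concept $c\in C_n$, a distribution $P$ on its positive points, and a distribution $W$ on its negative points. Its *mixture* is
$$U=\kappa P+(1-\kappa)W .$$
A *tester* is a randomized circuit with $M$ *reference* inputs and $M$ *challenge* inputs, each a point of $\{0,1\}^n$. The inputs are drawn independently, with the reference inputs always from $W$. The tester's *advantage* on the task is its acceptance probability when the challenge inputs come from $U$, minus its acceptance probability when they come from $W$.

**LEMMA 1** *Assume (c). For all sufficiently large $N$ and all $n\le N$, there is a tester of size $\mathrm{poly}(N)$ with advantage at least $\alpha=1/(720N^3)$ on every task.*

The proof is a hybrid argument (Goldwasser and Micali, 1984), followed by a minimax argument of the kind used for hard-core distributions (Impagliazzo, 1995).

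**Proof:** Let $A$ be the learner in (c), clocked so that it runs in polynomial time and outputs a circuit on every input. We use $B=24N^3$ blocks, divided in order into $N$ *stages* of $G=24N^2$ blocks each. Let $r=N^a$ for a constant integer $a\ge5$, and let $m=\mathrm{poly}(N)$ be the sample size of $A$ for these parameters. A block $j$ in stage $i$ is given the *rate*
$$\rho_j=2^{\,i-N-1}\,N/r .$$

*The hybrids.* Fix a task $(c_j,P_j,W_j)$ for each block, with mixture $U_j$. For $0\le b\le B$, experiment $H_b$ generates $m+1$ independent bags as follows.

> Give each of the $r$ positions a uniformly random block $j$, and *mark* it with probability $\rho_j$.
> Report the number of marks as the count.
> Fill a position of block $j$ from $P_j$ if it is marked and $j>b$, and from $W_j$ otherwise.

Let $s_b$ be the probability that $A$, trained on the first $m$ bags, correctly predicts whether the last count is nonzero.

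The expected number of marks in stage $i$ of a bag is $2^{i-N-1}$, and the expected total is $1-2^{-N}$. Let $r_j$ be the number of positions in block $j$. Call a bag *balanced* if $r/2B\le r_j\le 2r/B$ for all $j$, and *good* if it is balanced and has count at most $N$. By Chernoff bounds, a bag is good except with probability $2^{-\Omega(N)}$.

Experiment $H_0$ produces true counted examples of a direct sum, so $s_0\ge0.96$. Experiments $H_0$ and $H_G$ agree unless a mark falls in stage 1, so $s_G\ge 0.96-(m+1)2^{-N}$.

In $H_B$, once the blocks of the positions are given, the marks of the last bag are independent of everything $A$ and its hypothesis see. If that bag is balanced, then $0.49\le\sum_j r_j\rho_j\le2$. The probability $\prod_j(1-\rho_j)^{r_j}$ of having no mark then lies in $[0.13,0.62]$. Hence $s_B\le0.87+o(1)$, and for large $N$,
$$s_G-s_B\ \ge\ 0.08. \tag{1}$$

*Simulating one step.* A *template* is a list of $m+1$ bags with counts, in which some points are replaced by *reference blanks* or *challenge blanks*, together with coins for $A$. A template defines a tester: fill the blanks with distinct inputs of the corresponding kind, run $A$, and accept if it predicts the last bag correctly. Here $M=(m+1)r$.

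Let $b$ be a block in stage $i\ge2$. We construct a random template, *without using the task of block $b$*, whose expected advantage on that task is
$$s_{b-1}-s_b\pm o(1/B). \tag{2}$$
Generate each bag as in $H_b$, but leave the positions of block $b$ blank. If the bag is not good, make all of these reference blanks.

For a good bag, let $r'$ be the number of positions in stage $i-1$. Let $z\le N$ be the number of marks in block $b$ and stage $i-1$ together. Condition on $z$, on the blocks of all positions, on all other marks, and on all points outside block $b$. These determine the count. The points of stage $i-1$ say nothing about its marks in either $H_{b-1}$ or $H_b$. So the marked positions of block $b$ form a uniformly random subset whose size $t$ has distribution
$$F(t)\ \propto\ \binom{r_b}{t}\binom{r'}{z-t}\theta^t,\qquad 0\le t\le z .$$
Here $\theta=(2-\rho_b)/(1-\rho_b)\le3$ is the ratio between the odds of a mark at rates $\rho_b$ and $\rho_b/2$. Since $r_b\le 2r/B$ and $r'-N\ge Gr/4B$,
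$$\frac{(t+1)F(t+1)}{F(t)}=\frac{\theta\,(r_b-t)(z-t)}{r'-z+t+1}\le\frac{24N}{G}=\kappa. \tag{3}$$

Define numbers $\pi(0),\dots,\pi(z)$ by the polynomial identity
$$\sum_k\pi(k)\,(1-\kappa+\kappa \xi)^k=\sum_t F(t)\,\xi^t. \tag{4}$$
Setting $\xi=1$ shows that they sum to 1. Explicitly,
$$\pi(k)=\kappa^{-k}\sum_{t\ge k}\binom tk\,(1-1/\kappa)^{t-k}F(t).$$
This sum alternates and begins with a positive term. By (3), the ratio of each term to the preceding one has absolute value at most $\kappa(1/\kappa-1)<1$. Thus $\pi(k)\ge0$, and $\pi$ is a probability distribution.

Draw $k$ from $\pi$. Make a uniformly random set of $k$ positions of block $b$ challenge blanks, and make its other positions reference blanks.

If the challenge blanks are filled from $W_b$, we obtain exactly $H_b$. If they are filled from $U_b$, then each is independently drawn from $P_b$ with probability $\kappa$, and from $W_b$ otherwise. The positions drawn from $P_b$ form a uniformly random subset, and by (4) its size has distribution $F$. So good bags are distributed exactly as in $H_{b-1}$. All bags are good except with probability $(m+1)2^{-\Omega(N)}$, which proves (2).

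*One tester for all tasks.* Let $\mu$ be any finitely supported distribution on tasks. Draw the $B$ tasks independently from $\mu$, and draw $b$ uniformly from $\{G+1,\dots,B\}$. By (1) and (2), the random template has expected advantage at least $1/(15B)$ on the task of block $b$. That task has distribution $\mu$ and is independent of the template. Hence some fixed template has advantage at least $1/(15B)$ on average over $\mu$.

There are finitely many templates. By the minimax theorem, a single distribution on templates has advantage at least $1/(15B)$ on every task. Draw a list of $O(MnB^2)$ templates from it. By Hoeffding's inequality and a union bound, some such list approximates the acceptance probability to within $1/(60B)$ on each of the $2^{2Mn}$ possible inputs. The tester that runs a random member of this list has advantage at least $1/(30B)=\alpha$ on every task. ∎

It remains to turn the tester into a learner. We extract weak hypotheses from it as in Vadhan (2017). We combine them by the multicalibration procedure of Hébert-Johnson et al. (2018). Like the booster of Kalai and Servedio (2005), this conditions only on $x$ and so preserves the noise model.

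**Proof (of Theorem 1 and Corollary 1):** Assume (a). Then $C^\oplus$ is learnable with 1-sided noise, by learning the blocks separately and ignoring those of probability below $\epsilon/2B$. Theorem 1 of Blum and Kalai (1998) states that learnability with 1-sided noise implies learnability from multiple-instance examples. Its proof uses the learner as a black box, so it allows advice, and (b) follows. Clearly (b) implies (c).

Now assume (c). Take $N\ge\max(n,1/\gamma,7/\epsilon)$ large enough for Lemma 1, and let the advice be the tester of that lemma. Put $\lambda=1/\lceil 6M/(\alpha\kappa^2)\rceil$.

*Weak hypotheses.* Let $R$ be a region in which $\Pr[y=0\mid R]\ge\kappa^2$. Let $D_R$ be the distribution of $x$ given $R$, and let $W$ be its distribution given $R$ and $y=0$. Both can be sampled from noisy examples that fall in $R$. Generate a random Boolean function $g$, called a *candidate*, as follows.

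> Choose $j\in\{1,\dots,M\}$ uniformly, order the challenge inputs at random, and fix the tester's coins at random.
> Fill the first $j-1$ challenge inputs from $D_R$, and leave the $j$th as the argument of $g$.
> Fill all other inputs from $W$.

Suppose that $p=\Pr[c(x)=1\mid R]\ge\kappa$, and let $w=\kappa/p$. Because the noise rate is constant, $W$ is the distribution of the negative points of $R$. Therefore
$$(1-w)W+wD_R \tag{5}$$
is the mixture of a task with negative distribution $W$.

Let $a_j$ be the acceptance probability when a random set of $j$ challenge inputs comes from $D_R$ and all other inputs come from $W$. Under (5), the acceptance probability is an average of the $a_j$, and it is at least $a_0+\alpha$. Hence $a_j-a_{j-1}\ge\alpha/M$ for some $j$. Given this $j$, the quantity $\mathbf E_{D_R}[g]-\mathbf E_W[g]$ has mean at least $\alpha/M$ and never exceeds 1. So with probability at least $\alpha/2M^2$, a candidate satisfies
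$$\mathrm{Cov}(g,y\mid R)=\Pr[y=0\mid R]\,\big(\mathbf E_{D_R}[g]-\mathbf E_W[g]\big)\ \ge\ \frac{\kappa^2\alpha}{2M}\ \ge\ 3\lambda. \tag{6}$$

*The learner.* We maintain a function $f$ with values in $\{0,\lambda,2\lambda,\dots,1\}$, initially zero. Write $R_v=\{x:f(x)=v\}$. Repeat the following with fresh examples.

1. By sampling, declare each $R_v$ active or inactive. Active regions must have $\Pr[R_v]\ge\kappa\lambda$ and $\Pr[y=0\mid R_v]\ge\kappa^2$. Inactive ones must have $\Pr[R_v]<2\kappa\lambda$ or $\Pr[y=0\mid R_v]<2\kappa^2$.
2. Generate polynomially many candidates for each active $R_v$. Each candidate $g$ splits $R_v$ into parts $S_0$ and $S_1$ according to its value. For both parts, estimate $\Delta(S)=\mathbf E[(y-v)\mathbf 1_S\mid R_v]$ to within $\lambda$.
3. If some estimate has absolute value at least $2\lambda$, move $f$ by $\lambda$ on that part, in the direction of the estimate's sign. Otherwise halt, and predict negative exactly on the active regions.

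An update has $|\Delta(S)|\ge\lambda$, with the estimated sign. It therefore keeps $f$ in $[0,1]$ and lowers $\mathbf E[(y-f(x))^2]$ by at least
$$\Pr[R_v]\,(2\lambda|\Delta(S)|-\lambda^2)\ge\kappa\lambda^3 .$$
There are at most $1/(\kappa\lambda^3)$ updates, and $f$ is evaluated by replaying them. Polynomially many examples and candidates thus ensure the following with probability $1-\delta$: all estimates are accurate, and in every round each active region with $p\ge\kappa$ gets a candidate satisfying (6).

At termination, every candidate has $|\Delta(S_0)|,|\Delta(S_1)|<3\lambda$. Writing $\bar g=\mathbf E[g\mid R_v]$, we get
$$\mathrm{Cov}(g,y\mid R_v)=(1-\bar g)\Delta(S_1)-\bar g\,\Delta(S_0)<3\lambda .$$
So less than a $\kappa$ fraction of each active region is positive. The regions of probability below $2\kappa\lambda$ have total probability at most $4\kappa$. In any other inactive region, the fraction of negative points is at most $2\kappa^2/\gamma\le2\kappa$. The total error is at most $7\kappa\le\epsilon$, which proves (a).

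For the corollary, $C$ is the case $B=1$ of $C^\oplus$, and applying $\phi$ to every instance turns a learner for $C$ into one for $C^\oplus$. ∎

Theorem 1 carries hardness results for noise over to multiple-instance learning, although no label in that model is ever wrong. For instance, Blum and Kalai observed that parities are learnable from multiple-instance examples. Consider instead linear subspaces of $\mathbb F_2^n$, which are conjunctions of parity constraints. They are PAC-learnable by taking the span of the positive examples (Helmbold et al., 1992).

The *noisy parity assumption* says that, for every constant $\nu\in(0,1/2)$, polynomial-size circuits cannot distinguish samples $(x,\langle s,x\rangle+e)$ from uniform strings. Here $s\in\mathbb F_2^\ell$ is a fixed random secret, $x$ is uniform, and $e=1$ with probability $\nu$.

**COROLLARY 2** *Under the noisy parity assumption, linear subspaces are PAC-learnable but not learnable from multiple-instance examples, or even from counted examples.*

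**Proof:** Noisy parity is known to be a mixture of nested subspaces (Chen et al., 2021). We need a version in which the smaller subspace has tiny density.

By Corollary 1, it suffices to rule out a learner for 1-sided noise. Suppose one uses at most $(n/\epsilon)^a$ examples when $\gamma=1/2$ and $\delta=1/4$, where $a\ge1$. Let $k=\lceil3a\log_2\ell\rceil$, and choose a constant $\nu$ so small that $p=(1-\nu)^k\ge1/\ell$ for large $\ell$.

Stack $k$ samples as the rows of a matrix $Z$, and put $s'=(s,1)$. Given its noise vector $e$, the matrix is uniform subject to $Zs'=e$. Multiply it on the left by a random invertible matrix. The result has distribution $Q=pP+(1-p)W$, where $P$ is uniform on the subspace $\{Z:Zs'=0\}$ and $W$ is uniform on its complement.

Give the learner, with equal probability, a draw from $Q$ labeled 1 or a uniform matrix labeled 0. Each example is within variation distance $2^{-k}$ of an example under $(Q+W)/2$ with 1-sided noise of rate $(1-p)/(2-p)\le 1/2$. For $\epsilon=1/(20\ell)$ the learner uses $o(2^k)$ examples, so it succeeds with probability at least $3/4-o(1)$.

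Its hypothesis then accepts $Q$ with probability at least $p-2\epsilon$, and a uniform matrix with probability at most $2\epsilon+2^{-k}$. The gap is at least $1/(2\ell)$. If the original samples are uniform, then $Q$ is uniform and the gap is zero. Estimating the gap distinguishes the two cases. ∎

## 3. Learning from fewer than $r$ examples

We now show that the same reduction gives more when the learner uses few examples. Under *instance-dependent 1-sided noise*, each negative point $x$ has its own unknown noise rate $\eta(x)\le1-\gamma$. This is the one-sided form of Massart noise. The goal is still error $\epsilon$ with respect to $c$.

**THEOREM 2** *Suppose that, for some constant $\beta>0$, the learner in Theorem 1(c) uses at most $\mathrm{poly}(n,B)\,r^{1-\beta}$ examples. Then $C$ is learnable with instance-dependent 1-sided noise.*

**Proof:** We widen the notion of a task. Its mixture may now be
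$$U=\kappa P+(1-\kappa)V,$$
where $V$ is any distribution with $V(x)\le N\,W(x)$ for all $x$. We claim that Lemma 1 holds for these tasks too. By the hypothesis, we can choose the exponent in $r=N^a$ so large that $m+1\le r/N^{13}$.

The hybrids and templates do not involve $V$, so only (2) needs to be checked. It suffices to show that filling the challenge blanks from $U$, instead of from $\kappa P+(1-\kappa)W$, changes the distribution of the bags by $o(1/B)$.

Consider a good bag, conditioned as before. Condition also on the number $k$ of challenge blanks, on the $t$ positions drawn from $P$, and on their contents. There remain $L=r_b-t\ge r/4B$ positions in block $b$. With the old mixture, they are all drawn from $W$. With the new one, a uniformly random set of $j=k-t\le N$ of them is drawn from $V$ instead.

Let $\chi^2$ be the chi-square divergence of the new distribution from the old one. If $J$ and $J'$ are independent random $j$-subsets of the $L$ positions, then
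$$1+\chi^2=\mathbf E\Big[\Big(\sum_x \tfrac{V(x)^2}{W(x)}\Big)^{|J\cap J'|}\Big]\le\mathbf E\big[N^{|J\cap J'|}\big]\le\sum_{i}\binom ji N^i\Big(\frac jL\Big)^i\le e^{N^3/L}.$$
The second inequality expands $N^{|J\cap J'|}$ as the sum of $(N-1)^{|I|}$ over $I\subseteq J\cap J'$.

The Kullback–Leibler divergence is at most $\ln(1+\chi^2)\le 96N^6/r$. By convexity, this bound survives removing the conditioning. The bags are independent, so Pinsker's inequality bounds the total variation distance by
$$\sqrt{48(m+1)N^6/r}\ \le\ 7N^{-7/2}=o(1/B).$$
This proves the claim.

In deriving (a) from Lemma 1, we used the constancy of the noise rate only to show that (5) is the mixture of a task. Let $V_R$ be the distribution of the negative points of $R$. Now $W(x)$ is proportional to $(1-\eta(x))V_R(x)$, so $V_R\le W/\gamma\le NW$. The negative part of (5) is a mixture of $W$ and $V_R$, so (5) is the mixture of a task in the wider sense. The rest of that proof applies unchanged. ∎

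Thus a learner that is economical on independent instances yields one that does not need independence.

**COROLLARY 3** *Under the hypothesis of Theorem 2, $C$ is learnable in time $\mathrm{poly}(n,r,1/\epsilon,1/\delta,1/\gamma)$ from bags with any joint distribution satisfying the following condition. For a uniformly random position $I$ and every negative point $x$ that can occur, $\Pr[\text{the bag is negative}\mid x_I=x]\ge\gamma$.*

**Proof:** The point $x_I$, paired with the label of its bag, is an example with instance-dependent 1-sided noise. Learn $c$ to error $\epsilon/r$ under the distribution of $x_I$, and take a union bound over the positions. ∎

This condition is similar to the one under which Doran and Ray (2016) obtain their sample bounds.

## 4. Axis-Parallel Rectangles

For fixed $d$ and $\epsilon$, the sample size of the Blum–Kalai algorithm for rectangles is linear in $r$, up to logarithms. Without a limit on running time, $O(\log r)$ examples suffice. We use Theorem 2 to show that lowering the exponent of $r$ in time polynomial in $d$ would solve the junta problem (Blum and Langley, 1997).

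A *$k$-junta* is a function on $\{0,1\}^d$ that depends on at most $k$ variables. The known algorithms for learning one from uniform random examples take time $d^{\Omega(k)}$ (see Valiant, 2015).

**THEOREM 3** *Suppose that, for some constant $\beta>0$ and for $\epsilon=\delta=1/50$, axis-parallel rectangles are learnable from $\mathrm{poly}(d)\,r^{1-\beta}$ multiple-instance examples. Then $k$-juntas are exactly learnable from uniform random examples in time $\mathrm{poly}(d,2^k)$, with advice.*

**Proof:** Monotone conjunctions are rectangles and are closed under direct sums. By Theorem 2, they are learnable with instance-dependent 1-sided noise.

Let $f$ be a $k$-junta whose set of relevant variables is $S$. Draw two examples $(x,f(x))$ and $(x',f(x'))$, and a uniform string $u$. Set $v_i=1$ exactly when $x_i=x'_i$ and $u_i=1$. Set $y=1$ exactly when $f(x)=f(x')$. The bits of $v$ are independent, and each is 1 with probability $1/4$.

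We claim that $(v,y)$ is a noisy example of $c(v)=\bigwedge_{i\in S}v_i$, with $\gamma=6^{-k}$. If $c(v)=1$, then $x$ and $x'$ agree on $S$, so $y=1$. Otherwise fix $i\in S$ with $v_i=0$. Given $v$, the strings agree wherever $v_j=1$, and agree independently with probability $1/3$ wherever $v_j=0$. So with probability at least $3^{-k}$, their only disagreement in $S$ is at $i$. Moreover $x$ is uniform and independent of $(x\oplus x',u)$. Since $i$ is relevant, flipping it changes $f(x)$ with probability at least $2^{-k}$. This proves the claim.

Learn a hypothesis $h$ for $c$ with error $\epsilon'=4^{-k-1}$. For $i\in S$ we have $\Pr[h(v)=1,\,v_i=0]\le\epsilon'$. For $i\notin S$ this probability is at least $\frac34 4^{-k}-\epsilon'=2\epsilon'$. Sampling therefore identifies $S$, and $O(k2^k)$ further examples give the truth table. ∎

## 5. The need for direct sums and advice

The proof of Theorem 1 holds relative to any oracle. We finish by showing that both of its qualifications are then necessary.

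**THEOREM 4** *There is an oracle relative to which two classes $C$ and $C'$ are learnable from multiple-instance examples without advice, and yet:*

*(i) $C$ is not learnable with 1-sided noise, even with advice;*

*(ii) $C'$ is closed under direct sums, but is not learnable with 1-sided noise without advice.*

**Proof:** For every $n$ and every *name* $u\in\{0,1\}^n$, independently choose a random key $k_u\in\{0,1\}^n$ and a random function $F_u:\{0,1\}^n\to\{0,1\}$. Let $c_u(v,x)=1$ if $v=u$ and $F_u(x)=1$, and let $C$ consist of all the $c_u$. The oracle answers two kinds of query, returning $\bot$ when the stated condition fails.

- $\mathrm{Eval}(u,k,x)$ returns $F_u(x)$ if $k=k_u$. Thus $(u,k_u)$ is a short description of $c_u$.
- $\mathrm{Open}(u,S_1,\dots,S_t)$ returns $k_u$ if the sets $S_i\subseteq\{0,1\}^n$ are disjoint, each contains a positive point of $F_u$, and at least $n^3$ of them contain exactly one.

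*Learning from multiple-instance examples.* It suffices to produce, with constant probability, a polynomial list containing a hypothesis of error at most $\epsilon$. We can then repeat and select on fresh bags. Put "all positive" on the list, so that we may assume a bag is negative with probability more than $\epsilon$. Let $t=\lceil100n^3/\epsilon^2\rceil$.

Let $Z$ be the set of points in an initial sample. With high probability, a polynomial sample includes every point of probability at least $1/(20t^2r^2)$. Draw $m'$ more bags, and let $Z^+$ be the set of points of $Z$ that appear in no negative bag among them. Then $Z^+$ contains every positive point of $Z$. Its negative points have expected total probability at most
$$\sum_{x\in Z}D(x)e^{-\epsilon D(x)m'}\le |Z|/(\epsilon m').$$
For polynomial $m'$ we may therefore assume that they have total probability at most $\epsilon/2r$.

Add to the list the hypothesis that a bag is positive when it meets $Z^+$. This has error at most $\epsilon$ unless the positive points outside $Z$ have probability more than $\epsilon/2r$, so suppose that they do.

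Draw $t$ new bags, keep the positive ones that avoid $Z^+$, and delete the points of $Z$ from them. No positive point is deleted. Each bag is kept, with exactly one positive point, with probability at least $r\cdot(\epsilon/2r)\cdot(\epsilon-\epsilon/2)=\epsilon^2/4$. So with high probability there are at least $n^3$ such bags. Except with probability $1/40$, no remaining point occurs twice.

For each name $v$ that occurs, call Open on $v$ and the sets $\{x:(v,x)\text{ is in the bag}\}$, one set for each kept bag. Add $c_v$ to the list if a key is returned. The call for the target's name succeeds.

*Hardness with noise.* Let $D$ be uniform on $\{u\}\times\{0,1\}^n$, and let $\eta=1/2$. Consider a fixed oracle circuit of size $T\le2^{n/10}$ that receives noisy examples and predicts the label of a test point. Fix the keys and functions of all names other than $u$.

With probability $1-o(1)$, all the input points are distinct. Given the inputs, the values of $F_u$ are then independent, and each is 1 with probability $0$, $1/2$ or $2/3$. The value at the test point is a fair coin. Run the circuit while answering $\bot$ to every query about $u$. This run is correct with probability $1/2$, and it equals the true run unless one of its queries would have succeeded.

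An Eval query succeeds with probability $2^{-n}$. For an Open query with disjoint sets, discard the points known to be negative. A set with more than $n$ points has exactly one positive with probability at most $(n+1)2^{-n}$. For a set with at most $n$ points, having exactly one positive is at most $2n$ times as likely as having none.

Condition on which of the small sets have at most one positive. If no large set has exactly one, success requires that there be at least $n^3$ such small sets and that none of them be free of positives. By independence, this has probability at most $(1-\frac1{2n+1})^{n^3}$. Summing over all sets and queries, the circuit is correct with probability at most $1/2+o(1)$.

To handle advice we use a moment argument, as in Impagliazzo (2011). For a fixed oracle, let $\sigma$ be the circuit's success probability on a random name. Run $j=\lceil2^{n/5}\rceil$ independent trials. Each trial involves at most $T+1$ names, so with probability $1-o(1)$ the name of the next trial is untouched by all earlier ones. Hence $\mathbf E[\sigma^j]\le0.51^j$ for large $n$, and $\Pr[\sigma>0.6]\le0.85^j$.

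There are only $2^{O(T\log T)}$ circuits of size $T$. By a union bound and the Borel–Cantelli lemma, we can fix an oracle for which $\sigma\le0.6$ for all circuits of size $2^{n/10}$ and all large $n$. A learner with $\epsilon=\delta=0.1$ would have success probability at least $0.8$ on every name. This proves (i).

For (ii), note that for large $n$, any polynomial-time algorithm has success probability at least $0.8$ on at most $3/4$ of the names. Choose one name $u_n$ of each length independently at random, and let $C'=\{c_{u_n}\}$. With probability 1, each of the countably many algorithms without advice fails on $C'$. Since $C'\subseteq C$, it is learnable from multiple-instance examples. Since it has one concept of each length, it is closed under direct sums by the map $\phi(j,x)=x$. ∎
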